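# An Exact Accuracy Threshold for Worst-Case Sharpness Minimization at a Fixed Radius

Claude

*Autonomous unpublished manuscript*

## Abstract

SharpDRO selects the distribution with the largest risk and then decreases that distribution's risk plus its sharpness. Its convergence guarantee needs a perturbation radius that vanishes with the number of iterations, although training uses a fixed radius. We determine how far such a guarantee can be extended.

Consider radius $\rho$ and Lipschitz losses on $\mathbb R^d$, with nonnegative risks and with $l$-smooth losses and perturbed risks. The goal is to satisfy the stationarity conditions of SharpDRO itself to accuracy $\epsilon$. For $\epsilon>\rho l$, a dimension-free number of oracle queries suffices. For $\epsilon<\rho l$, every randomized algorithm needs $2^{\Omega(d)}$ queries, already with two distributions, once the allowed Lipschitz constant, initial risk and distance $D$ to a solution are large enough. In that regime the complexity is $(Dl/\epsilon)^{\Theta(d)}$.

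If distributions are ranked by risk plus $\alpha$ times sharpness, the threshold is exactly $|1-\alpha|\rho l$. With a constant-factor loss in the threshold, hardness persists when the risks are convex and known in advance. An analogous bound holds under the assumptions of the original convergence theorem, at batch size one.

## 1. Introduction

Distributionally robust optimization (DRO) protects rare distributions by training on the one with the largest risk [17]. Sharpness-aware minimization (SAM) favors flat solutions by training on the largest loss near the current parameter [8]. To handle rare and severe image corruptions, Huang et al. [10] combine the two in SharpDRO. The distribution weights maximize the *unperturbed* risk, and the model minimizes the weighted *perturbed* risk.

Huang et al. state an $O(\kappa^2/\sqrt{MT})$ convergence rate, for condition number $\kappa$, batch size $M$ and $T$ iterations. Their theorem takes a perturbation parameter of order at most $T^{-1/2}$, and it measures the gradient of the worst-case risk without sharpness. Their experiments use the fixed value $0.05$. It is therefore natural to seek a theorem that keeps the radius fixed and proves convergence to a point where both updates of SharpDRO are stationary. We call such a point a *rest point*.

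We show that no dimension-free theorem of this kind holds, for SharpDRO or for any other algorithm. The two updates optimize functions whose gradients differ by at most $\rho l$. One can ignore this difference and reach any accuracy above $\rho l$. In the worst case, improving on that by any fixed factor takes exponentially many queries.

Our contributions, under the assumptions of Section 3.1, are as follows.

- **An exact threshold.** For selection by risk plus $\alpha$ times sharpness, the complexity is dimension-free above accuracy $|1-\alpha|\rho l$. Below it, for large enough class parameters, the complexity is $(Dl/\epsilon)^{\Theta(d)}$ already with two distributions. In fixed dimension, the exponent of $1/\epsilon$ lies between $d-5$ and $d$.
- **Hardness from sharpness alone.** Below a constant fraction of the threshold, an exponential bound holds even if both risks are convex and known.
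- **A limit for the original theorem.** For the unnormalized single-sample update analyzed in [10], with small parameter $\bar\rho$ and noise level $\sigma$, the threshold has order $\bar\rho l\sigma$. This holds with a scalar weight and $\kappa=O(1)$.

Section 2 reviews earlier work, Section 3 states the results, and Section 4 explains the construction. Section 5 concludes. All proofs are in the Appendix.

## 2. Guarantees for Robust and Sharpness-Aware Methods

**Minimax optimization.** Suppose the inner problem satisfies the Polyak–Łojasiewicz (PL) condition. Then stochastic descent ascent finds stationary points with $O(\kappa^4\epsilon^{-4})$ samples, and a smoothed variant improves the leading factor to $\kappa^2$ [19]. The analysis in [10] follows that work. Pan and Li [13] prove a tight deterministic lower bound of order $\kappa\epsilon^{-2}$. These bounds are dimension-free, and both players share one objective.

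**SAM at a fixed radius.** Si and Yun [18] show that normalized SAM has an unavoidable error of order $\rho^2l^2$ in squared gradient norm. Adly and Le [1] show that the level $\rho l$ is attained exactly on a quadratic. These results concern the gradient of the unperturbed loss along a particular iteration.

**Fixed-point computation.** Exponential query bounds for Brouwer fixed points go back to Hirsch, Papadimitriou and Vavasis [9]. Chen and Teng [5] treat randomized algorithms, and Rubinstein [16] treats constant Euclidean accuracy. Hardness is also known for nonconvex-nonconcave min-max problems [3, 6]. Rest points are first-order analogues of performatively stable points [15], for which Anagnostides et al. [2] prove hardness just beyond the contraction regime.

**Discussion.** The SAM floors above disappear if one changes the algorithm. Our lower bound applies to every algorithm, and it concerns the sharpness-aware stationarity condition itself. The hardness results for games and performative prediction allow a high-dimensional opponent or distribution shift. Here the opponent chooses a single mixing weight by maximizing a linear or strongly concave function, and the mismatch between the players has to be realized as the sharpness of a smooth loss.

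Our construction borrows three ideas: end-of-line search [14], the cubic birth–death model of critical points from Cerf theory [4], and the re-pairing of cancelling objects familiar from the Eilenberg–Mazur swindle.

## 3. Methodology

### 3.1. Sharpness at a Fixed Radius

Let $P_1,\dots,P_S$ be distributions and let $\ell(\theta;\zeta)$ be a loss, with $\theta\in\mathbb R^d$. Following the per-example definition in [10], the risk, perturbed risk and sharpness are

$$
L_s(\theta)=\mathbb E_{\zeta\sim P_s}\ell(\theta;\zeta),\qquad
F_s(\theta)=\mathbb E_{\zeta\sim P_s}\max_{\|e\|\le\rho}\ell(\theta+e;\zeta),\qquad
R_s=F_s-L_s .
$$

Norms are Euclidean, and *$l$-smooth* means that the gradient is $l$-Lipschitz. We assume:

- **(A1)** Every $\ell(\cdot;\zeta)$ is $G$-Lipschitz and $l$-smooth.
- **(A2)** $L_s\ge0$ and $L_s(0)\le\Delta$ for every $s$.
- **(A3)** Every $F_s$ is $l$-smooth.
- **(A4)** An exact rest point, defined below, exists with $\|\theta\|\le D$.

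A query at $\theta$ returns the exact values and gradients of all $L_s$ and $F_s$. The lower bounds also allow it to return all per-example values and gradients. Thus the hardness cannot be attributed to sampling error, nonsmoothness, the inner maximization, or the absence of a solution.

### 3.2. Worst-Case Selection and Rest Points

Fix $\alpha\in\mathbb R$ and rank the distributions by the score $J_s=L_s+\alpha R_s$.

**Definition.** A pair $(\theta,\omega)$, with $\omega$ in the probability simplex, is an *$\epsilon$-rest point* if

$$
\Big\|\sum_s\omega_s\nabla F_s(\theta)\Big\|\le\epsilon,
\qquad
\sum_s\omega_sJ_s(\theta)\ge\max_sJ_s(\theta)-\frac{\epsilon^2}{l}. \tag{1}
$$

It is *exact* if $\epsilon=0$.

Distribution-aware SharpDRO is the case $\alpha=0$. Every fixed point of its two updates [10, Algorithm 1] is an exact rest point.

### 3.3. Complexity Analysis

Define

$$\epsilon_*=|1-\alpha|\,\rho l .$$

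**Theorem 1 (Upper bounds).** *Under (A1)–(A4), a deterministic algorithm finds an $\epsilon$-rest point with*

*(a) $\displaystyle O_\alpha\!\left(\Big(1+\frac{SG^2}{\epsilon^2}\Big)\frac{l(\Delta+\rho G)+\epsilon^2}{(\epsilon-\epsilon_*)^2}\right)$ queries, if $\epsilon>\epsilon_*$;*

*(b) $(1+C_\alpha Dl/\epsilon)^d$ queries, for every $\epsilon>0$.*

All lower bounds below apply to randomized algorithms that succeed with probability at least $2/3$ on every instance.

**Theorem 2 (Exact threshold).** *Fix $\alpha\ne1$ and $\eta\in(0,1]$. There are $c,C>0$, depending only on $\alpha$ and $\eta$, with the following property. Suppose*

$$
d\ge6,\qquad 0<(1+\eta)\epsilon\le\epsilon_*,\qquad D\ge C\rho,\qquad G\ge ClD,\qquad \Delta\ge C\epsilon D .
$$

*Then $cDl/\epsilon\ge2$, and finding an $\epsilon$-rest point under (A1)–(A4) with $S=2$ requires at least*

$$(cDl/\epsilon)^{\lfloor d/2\rfloor-2}$$

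*queries. For fixed $d,\alpha,\eta$ and $Dl/\epsilon\to\infty$, it requires $\Omega((Dl/\epsilon)^{d-5})$ queries.*

Duplicating a distribution extends the theorem to every $S\ge2$. In the next result, the underlying DRO problem can be solved without any queries.

**Theorem 3 (Known convex risks).** *Fix $\alpha\ne1$. There are $c,C>0$, depending only on $\alpha$, with the following property. Suppose $d\ge6$, $0<2\epsilon\le c\rho l$, $D\ge C\rho$, $G\ge C\rho l$ and $\Delta\ge C\epsilon\rho$. Then there is a family of instances satisfying (A1)–(A4), all with the same two convex risks, on which finding an $\epsilon$-rest point requires at least $(c\rho l/\epsilon)^{\lfloor d/2\rfloor-2}$ queries.*

The convergence theorem of [10] uses an abstract loss $\mathcal L(\theta,\omega;\xi)$, its mean $\mathbb L$, and $\mathbb L^*=\max_\omega\mathbb L$. At batch size one, with the same sample in both gradient evaluations, the mean update direction for $\theta$ is

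$$
X(\theta,\omega)=\mathbb E_\xi\,\nabla_\theta\mathcal L\big(\theta+\bar\rho\,\nabla_\theta\mathcal L(\theta,\omega;\xi),\,\omega;\,\xi\big).
$$

**Theorem 4 (The PL setting).** *There are absolute constants $c,C>0$ with the following property. If $d\ge6$, $\bar\rho l\le c$ and $0<2\epsilon\le c\bar\rho l\sigma$, there is a family of losses on $\mathbb R^d\times\mathbb R$ such that:*

1. *Every sample loss is jointly $l$-smooth, and both partial gradients have variance at most $\sigma^2$.*
2. *All members have the same mean $\mathbb L$. It is convex in $\theta$ and $(l/C)$-strongly concave in $\omega$, and $\mathbb L^*(0)-\inf\mathbb L^*\le C\epsilon^2/l$.*
3. *Every member has a point with $X=0$ and $\partial_\omega\mathbb L=0$.*
4. *Finding a point with $\|X\|\le\epsilon$ and $|\partial_\omega\mathbb L|\le\epsilon$ requires at least $(c\bar\rho l\sigma/\epsilon)^{\lfloor d/2\rfloor-2}$ evaluations of sample losses and their gradients.*

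The order $\bar\rho l\sigma$ is optimal. Smoothness gives

$$\|X-\nabla_\theta\mathbb L\|\le\bar\rho l\,(\|\nabla_\theta\mathbb L\|+\sigma).$$

Hence, if $\bar\rho l\le1$ and $\epsilon\ge2\bar\rho l\sigma$, every $\epsilon/4$-stationary pair of $\mathbb L$ solves the problem in item 4. Such a pair can be found with a dimension-free number of samples [19, Corollary to Theorem 1].

## 4. Qualitative Analysis

**The construction.** One coordinate $z$ acts as time and drives a deformation of the loss landscape in the other coordinates. The perturbed risk of the first distribution pushes $z$ up, and that of the second pushes it down. The second distribution is selected in certain marked regions, and the first elsewhere. The two forces can balance only at a critical point on the border of a marked region.

Initially nothing is marked. At the end, the only critical point is marked, so the forces must balance somewhere in between. To hide that place, we create a marked well and a marked saddle at each of exponentially many sites. All wells then move according to a hidden injection, and one of them reaches a known exit. Each of the other wells cancels the saddle at its new site. Exactly one saddle is left over, and every approximate rest point reveals its site.

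**Ablation.** Removing any one of three ingredients restores dimension-free complexity at every accuracy.

- Without selection ($S=1$), gradient descent on $F_1$ suffices.
- Without sharpness ($\rho=0$), we have $\epsilon_*=0$.
- Without the mismatch ($\alpha=1$), we again have $\epsilon_*=0$.

Selection by perturbed losses is already used, with a shared perturbation, in [7, 11]. Theorems 1 and 2 show that $\alpha=1$ is the only score in the family $L_s+\alpha R_s$ without an accuracy barrier.

## 5. Conclusion

Over the class (A1)–(A4), dimension-free guarantees for the rest points of SharpDRO extend exactly to accuracy $\rho l$. For convex risks and for the unnormalized update, we located the threshold up to constant factors.

These are worst-case optimization results. The hard per-example losses are nonconvex and unbounded below, although their risks are bounded below. The results do not address test accuracy or the distribution-agnostic score of [10]. They also do not address the different stationarity notion obtained by differentiating through the selected weights.

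---

# Appendix: Complexity Analyses

## A.1. Preliminaries

We use three scalar functions.

- The Huber function is $h(t)=t^2/2$ for $|t|\le1$ and $h(t)=|t|-1/2$ otherwise. Its composition with the distance to a closed convex set is convex, 1-Lipschitz and 1-smooth.
- $\chi$ is a fixed nondecreasing $C^\infty$ function, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$.
- $\psi$ is the odd function with $\psi'(t)=\min\{1,(2-|t|)_+\}$. It equals $t$ on $[-1,1]$, and $|\psi|\le3/2$.

**The search problem.** Let $r\ge30$. Let $\mathcal A\subset\mathbb R^k$ be a known set in the ball of radius $r$ about $0$, containing $0$, with pairwise distances at least $30$. The hidden data are a set $A\subset\mathcal A\setminus\{0\}$ and an injection $\tau:A\to A\cup\{0\}$ whose image contains $0$. Exactly one $a^*\in A$ has no preimage, and the task is to find it. A *look-up* at $a\in\mathcal A$ returns $\tau(a)$ and $\tau^{-1}(a)$, reporting either as undefined where appropriate.

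A *routing* assigns to each $a\in A$ a path $\gamma_a:[0,1]\to\mathbb R^k$ from $a$ to $\tau(a)$ such that:

- **(R1)** $\|\gamma_a\|\le r$ and $\|\gamma_a'\|,\|\gamma_a''\|\le10r$. At each time, distinct paths are at least $20$ apart.
- **(R2)** Given $y$ and $v$, one look-up determines the path, if there is one, with $\|\gamma_a(v)-y\|\le6$.

## A.2. Useful Lemmas

**Lemma 1 (Hard routings).** *Let $k\ge2$.*

*(a) For $r\ge3000$, there is a family of search problems with routings that requires more than $10(r/3000)^{\lfloor k/2\rfloor}$ look-ups.*

*(b) For fixed $k$ and $r\to\infty$, there is such a family that requires $\Omega(r^{k-1})$ look-ups.*

*Proof.* (a) Put $n=\lfloor k/2\rfloor$ and regard $\mathbb R^n\subset\mathbb C^n\subset\mathbb R^k$. Let $\mathcal A\ni0$ be a maximal 30-separated subset of the radius-$r$ ball of $\mathbb R^n$. Comparing volumes gives $|\mathcal A|\ge(r/30)^n$. Set $A=\mathcal A\setminus\{0\}$ and $N=|A|$. With $\vartheta=\pi v/2$, use the semicircles

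$$
\gamma_a(v)=\frac{a+\tau(a)}2+\frac{a-\tau(a)}2e^{2i\vartheta}
=e^{i\vartheta}\big(a\cos\vartheta-i\,\tau(a)\sin\vartheta\big).
$$

The norm and derivative bounds follow from these two formulas. Moreover,

$$
\|\gamma_a(v)-\gamma_b(v)\|^2=\cos^2\vartheta\,\|a-b\|^2+\sin^2\vartheta\,\|\tau(a)-\tau(b)\|^2\ge30^2 ,
$$

which proves (R1).

Suppose $\|\gamma_a(v)-y\|\le6$. If $\cos\vartheta\ge1/\sqrt2$, then $a$ is within $6\sqrt2<15$ of $\operatorname{Re}(e^{-i\vartheta}y)/\cos\vartheta$. Otherwise $\tau(a)$ is within that distance of $-\operatorname{Im}(e^{-i\vartheta}y)/\sin\vartheta$. One endpoint is therefore determined, and a look-up gives the other. This proves (R2).

Choose $\tau$ uniformly at random, and extend it to a permutation $\bar\tau$ of $\mathcal A$ by $\bar\tau(0)=a^*$. Reveal $\tau^{-1}(0)$ for free. What remains is a uniform bijection between two sets of size $N$. A look-up consists of at most one forward query, never at $0$, and one inverse query. Append an inverse query at the algorithm's output.

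Success requires some inverse query to return $0$. Until this happens, the unrevealed part of the bijection is uniform. Hence, after $j$ queries, the next returns $0$ with probability at most $1/(N-j)$. If $q$ look-ups are made and $2q+1\le N/4$, the success probability is at most $1/3$. Therefore

$$q>\frac{(r/30)^n-5}{8}\ge10\,(r/3000)^n .$$

(b) We use the following result of Chen and Teng [5, Theorems 2.6 and 3.1]. Consider directed subgraphs of the grid $\{1,\dots,n\}^k$ with no antiparallel edges, whose edges form one path and vertex-disjoint cycles. The start of the path is given, and a query returns a vertex's predecessor and successor. For fixed $k\ge2$, finding the end of the path takes $\Omega(n^{k-1})$ expected randomized queries. One query verifies an answer, so the bound also holds for success probability $2/3$.

Take $n=\lfloor r/(30\sqrt k)\rfloor$, scale the grid by $30$, and translate the start to $0$. Let $\tau$ be the predecessor map, so that $a^*$ is the end of the path. Use $\gamma_a(v)=(1-v)a+v\tau(a)$.

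Vertex-disjoint edges are at least $30$ apart. Points moving along consecutive edges are at least $30\sqrt{v^2+(1-v)^2}>20$ apart. Finally, if $y$ is within $6$ of an edge, its nearest grid vertex is an endpoint of that edge. Thus (R1) and (R2) hold. ∎

Write $x=(t,y)\in\mathbb R\times\mathbb R^k$, $x_\circ=(4,0)$, and $p=(m,x)$ with $m\in\mathbb R$.

**Lemma 2 (Landscape).** *There is an absolute constant $C_0$ with the following property. For every routing and every $Z\ge C_0r$, there is a function $H(p,z)=H_0(p)+H_1(p,z)$, with $z\in\mathbb R$, such that:*

1. *$H_0$ is convex, nonnegative and independent of the hidden data, with $H_0(0)\le C_0$. Both $H_0$ and $H_1$ are $C_0$-Lipschitz and $C_0$-smooth. Also $|H_1|\le C_0r$ and $|\partial_zH_1|\le C_0r/Z$.*
2. *If $\|\nabla_pH\|<1$ and $\|y-a^*\|>7$, then either $m>1$ and $z<Z$, or $m<-1$ and $z>0$.*
3. *If $|m|\ge3$, then $\partial_mH_0=\operatorname{sign}m$ and $\partial_mH_1=0$. On $\|x-x_\circ\|=r+13$, the outward derivative of $H$ in $x$ is at least $1$.*
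4. *Two look-ups determine $H$ on any given unit ball.*

*Proof.* We first construct a landscape $U(x,z)$ and a marker $V(x,z)\in[0,1]$. Call a point *flat* if $\|\nabla_xU\|<1$. We aim for the property

$$\text{every flat point has }V\in\{0,1\}. \tag{2}$$

*Step 1: creating a pair.* Define

$$
\beta_j(x)=\chi(j+1-\|x\|),\qquad \beta_j^\pm(x)=\beta_j(x\mp x_\circ),\qquad
\phi_\lambda(x)=\frac{t^3}3-\lambda t+\frac{\|y\|^2}2 .
$$

Then $\nabla\phi_\lambda=(t^2-\lambda,\,y)$. Interpolate linearly between consecutive frames in the following table.

| Frame | $U$ | $V$ |
|---|---|---|
| 0 | $0$ | $0$ |
| 1 | $\beta_6\phi_{-1}$ | $0$ |
| 2 | $\beta_6\phi_{-1}$ | $\beta_5$ |
| 3 | $\beta_6\phi_{16}$ | $\beta_5$ |
| 4 | $\beta_6\phi_{16}$ | $\beta_1^++\beta_1^-$ |
| 5 | $(\beta_2^++\beta_2^-)\phi_{16}$ | $\beta_1^++\beta_1^-$ |

All frames are supported in $\|x\|\le7$. Near any point with $V>0$, the landscape equals $\phi_\lambda$ for the current value of $\lambda$. We check (2) at such points.

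- From frame 0 to 1, there are none.
- From 1 to 2, none is flat, because $\|\nabla\phi_{-1}\|\ge1$.
- From 2 to 3, flatness gives $t^2<17$ and $\|y\|<1$. Thus $\|x\|<5$ and $V=1$.
- From 3 to 5, we have $\|\nabla\phi_{16}(x)\|\ge\operatorname{dist}(x,\{\pm x_\circ\})$. At a flat point, both $\beta_5$ and $\beta_1^++\beta_1^-$ therefore equal $1$.

Frame 5 is the sum of a *well* $(\beta_2^+\phi_{16},\beta_1^+)$ and a *saddle* $(\beta_2^-\phi_{16},\beta_1^-)$. Each is supported in a ball of radius $3$. The well lies in $t\ge1$ and the saddle in $t\le-1$.

*Step 2: exchanging partners.* Divide $[0,Z]$ into twelve equal stages. In stage $j$, use the local time $v=\chi(12z/Z-j+1)$.

- In stages 1–5, run frames 0 to 5 translated to $(0,a)$, simultaneously for all $a\in A$.
- In stage 6, keep the saddles fixed and move the well at $a$ along $\gamma_a(v)$ in the $y$ coordinates.
- In stages 7–11, run frames 5 to 0 at every $a\in A\setminus\{a^*\}$. Keep the well at $0$ and the saddle at $a^*$ fixed.
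- Throughout stages 1–11, add $h((\|x-x_\circ\|-r-12)_+)$ to $U$. This term vanishes near all the pieces.
- In stage 12, interpolate the entire pair $(U,V)$ linearly to $(h(\|x-x_\circ\|),\,\beta_1^+)$.

Extend the pair constantly in $z$ on either side of $[0,Z]$.

The pieces never overlap, so (2) holds through stage 11. In stage 12, consider a point with $\|y-a^*\|>7$ and $0<V<1$. There $1<\|x-x_\circ\|<2$, and

$$U=(1-v)\phi_{16}+v\,h(\|x-x_\circ\|).$$

On this annulus,

$$\langle\nabla\phi_{16},x-x_\circ\rangle=(t+4)(t-4)^2+\|y\|^2\ge\|x-x_\circ\|^2 .$$

Both interpolated functions thus have outward derivative at least $1$, and the point is not flat. So (2) holds whenever $\|y-a^*\|>7$. In addition,

$$V=0\ \text{ for }z\le0,\qquad V=1\ \text{ at flat points with }z\ge Z. \tag{3}$$

*Step 3: recording the marker in a coordinate.* The first two $x$-derivatives of each piece are bounded in operator norm by absolute constants, independently of $k$. Choose an absolute constant $K\ge1+4\sup\|\nabla_xV\|$, and set

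$$
H=KU+h(m-2+4V),\qquad H_0=Kh(\|x-x_\circ\|)+h(m),\qquad H_1=H-H_0 .
$$

If $\|\nabla_pH\|<1$, then $|m-2+4V|<1$ and $K\|\nabla_xU\|<1+4\|\nabla_xV\|\le K$. Item 2 now follows from (2) and (3).

Item 3 follows from $0\le V\le1$ and from the fact that, on the stated sphere, $V$ vanishes locally and $\nabla_xU$ is the outward unit vector.

For item 1, note that $|U-h(\|x-x_\circ\|)|=O(r)$. By this bound and (R1), the derivatives $\partial_z$ and $\partial_z\nabla_x$ of $U$ and $V$ are $O(r/Z)$, and $\partial_z^2$ is $O(r^2/Z^2)$. The derivatives of $\chi$ vanish at $0$ and $1$, so the stages join smoothly. Since the supports are disjoint, no bound depends on the number of sites.

For item 4, consider a unit ball whose center has coordinate $y$. Among the pieces that are not being transported, only those at a site within $8$ of $y$ matter. There is at most one such site, and one look-up tells whether it lies in $A$ and whether it is $a^*$.

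For large $C_0$, the wells move at speed at most $1$ in $z$. If the ball meets stage 6, fix a local time $v$ at which it does so. Any transported well meeting the ball satisfies $\|\gamma_a(v)-y\|\le3+1+2=6$. By (R2), a second look-up determines it. ∎

## A.3. Losses and Update Rules

Fix $\alpha\ne1$ and $\eta\in(0,1]$. From now on, $O(\cdot)$ hides constants depending only on $\alpha$ and $\eta$. Let $\theta=(p,z,u)$ with $u\in\mathbb R$, so that $d=k+4$. For $\xi\in\{\pm1\}$, use one of two multipliers:

- **Variant I:** $\Gamma_\xi(u)=1$.
- **Variant II:** $\Gamma_\xi(u)=5\xi\,\psi(u/(5\rho))$, with $r=\rho$.

By Lemma 2, in both variants $\Gamma_\xi H_1$ is $C_1$-Lipschitz and $C_1$-smooth for an absolute constant $C_1\ge C_0$. In Variant II this uses $|H_1|\le C_0\rho$. Define

$$
f=\frac{1+\eta/2}{4},\qquad g=\frac f{1-\alpha},\qquad
\Lambda=C_1+(2+|\alpha|)|g|+1,\qquad l_0=\frac{8(2C_1+\Lambda)}\eta .
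$$

Let $\iota>0$ be sufficiently small in terms of $\alpha$ and $\eta$. The hidden constants do not depend on $\iota$. We require

$$
|1-\alpha|\rho l_0\ge\frac{1+\eta}4,\qquad r\ge3000,\qquad Z=\frac r\iota,\qquad D\ge3Z+8\rho,\qquad B\ge\frac D\iota . \tag{4}
$$

The first condition implies $|g|/\rho\le(1-\eta/4)l_0$.

Let $q$ be the even function with $q(0)=0$ and $q'(t)=\min\{t,(2D-t)_+\}$ for $t\ge0$. Put

$$
Q(u,z)=q\Big(\frac{u+z}{\sqrt2}\Big)-q\Big(\frac{u-z}{\sqrt2}\Big),\qquad
W(z)=\Lambda\, h(\operatorname{dist}(z,[0,Z])).
$$

Then $Q$ is 1-smooth, $|Q|\le D^2$ and $\|\nabla Q\|\le\sqrt2D$. Also $Q=uz$ whenever $\|(u,z)\|\le D$. For $w\in[-1,1]$, define

$$
\begin{aligned}
\ell_w(\theta;\xi)={}&H_0(p)+\Gamma_\xi(u)H_1(p,z)+W(z)+\Lambda h(u)\\
&+w\Big(\frac m4+\alpha gz\Big)+\xi\Big(Bu-\frac{gw}\rho\,Q(u,z)\Big).
\end{aligned} \tag{5}
$$

The two distributions, denoted $+$ and $-$, fix $w=+1$ and $w=-1$ and draw $\xi$ uniformly.

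Each $\ell_w$ is $(1-\eta/8)l_0$-smooth. Writing $\mathbf 1_u$ and $\mathbf 1_m$ for coordinate vectors, we have everywhere

$$\|\nabla\ell_w(\theta;\xi)-\xi B\mathbf 1_u\|=O(D)=O(\iota B). \tag{6}$$

In particular, $B/2\le\|\nabla\ell_w\|\le2B$.

**Lemma 3 (Inner maximization).** *The maximizer $e$ of $\ell_w(\theta+e;\xi)$ over $\|e\|\le\rho$ is unique and satisfies*

$$e=\rho\,\frac{\nabla\ell_w(\theta+e;\xi)}{\|\nabla\ell_w(\theta+e;\xi)\|}. \tag{7}$$

*The perturbed risks $F_\pm$ are $l_0$-smooth, and ten look-ups simulate one oracle query.*

*Proof.* The gradient never vanishes, so every maximizer satisfies (7). Normalization is $(2/B)$-Lipschitz on vectors of norm at least $B/2$. The right side of (7) is therefore Lipschitz in $\theta+e$ with constant $\nu=2\rho l_0/B=O(\iota)$. This gives uniqueness, and it shows that $\theta\mapsto\theta+e$ is $(1-\nu)^{-1}$-Lipschitz. By Danskin's theorem, the maximum has gradient $\nabla\ell_w(\theta+e;\xi)$. This is $l_0$-Lipschitz once $\nu\le\eta/8$.

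Deleting $\Gamma_\xi H_1$ from (5) leaves a known loss with the same bounds. Let $e^0$ be its maximizer. Comparing the two equations (7) gives

$$\|e-e^0\|\le\nu\|e-e^0\|+2\rho C_1/B,$$

so $\|e-e^0\|\le1/2$. The maximum and its gradient are thus determined by $H$ on a known unit ball. The four pairs $(w,\xi)$ need four such balls, and the unperturbed losses need one more. Lemma 2(4) completes the proof. ∎

We consider two rules for the perturbation $e^\xi$: the exact maximizer (7), and the unnormalized step $(\rho/B)\nabla\ell_w(\theta;\xi)$. For either rule, let

$$X_w(\theta)=\frac12\sum_{\xi=\pm1}\nabla\ell_w(\theta+e^\xi;\xi).$$

This field is continuous. Under the exact rule, $X_{\pm1}=\nabla F_\pm$. Set

$$\Omega=\{\theta:\ |u|\le2\rho+1,\ \operatorname{dist}(z,[0,Z])\le2\rho+1\}.$$

**Lemma 4 (The update field).**

*(a) If $|u|\ge2\rho+1$, the component $X_w^u$ has the sign of $u$ and magnitude at least $1$. If $\operatorname{dist}(z,[0,Z])\ge2\rho+1$, then $X_w^z$ points away from $[0,Z]$ and has magnitude at least $1$.*

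*(b) On $\Omega$,*

$$X_w^p=\nabla_pH+\frac w4\mathbf 1_m+O(\iota),\qquad X_w^z=W'(z)-fw+O(\iota).$$

*(c) On $\Omega$, $J_+-J_-=m/2+O(\iota)$.*

*Proof.* By (6), both rules have the form

$$e^\xi=(1+O(\iota))\frac\rho B\,\nabla\ell_w(\theta';\xi),\qquad\|\theta'-\theta\|\le\rho. \tag{8}$$

Hence $e^\xi=\xi\rho\mathbf 1_u+O(\iota\rho)$ and $\|e^\xi\|\le2\rho$.

(a) At both perturbed points, the relevant Huber term has outward derivative $\Lambda$. The terms $\xi B$ cancel in the average. The $Q$ term contributes at most $\frac{|g|}{2\rho}\|e^+-e^-\|\le2|g|$. The remaining terms contribute at most $C_1+|\alpha g|$. The definition of $\Lambda$ gives the claim.

(b) Within distance $2\rho$ of $\Omega$, we have $|u|\le4\rho+1$, and $Q=uz$ by (4). In Variant II we also have $\Gamma_\xi(u)=\xi u/\rho$ there. Since $|gu|/\rho\le4|g|+l_0$, the gradient $\nabla_{p,z}\ell_w$ is $O(1)$ in this region. Equation (8) then gives

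$$\|e^\xi_{p,z}\|=O(\rho/B)=O(\iota). \tag{9}$$

By smoothness, we may evaluate the gradients at $(p,z,u+e_u^\xi)$ with error $O(\iota)$. Moreover,

$$\frac12\sum_\xi\frac{\xi(u+e^\xi_u)}\rho=1+O(\iota).$$

In both variants, the average multiplier of $H_1$ is therefore $1+O(\iota)$. This proves the formula for $X_w^p$. Since $\partial_zH_1=O(\iota)$, we also obtain $X_w^z=W'(z)+\alpha gw-gw+O(\iota)$, and $(1-\alpha)g=f$.

(c) By (9), removing the $(p,z)$ part of the exact maximizer changes the loss by $O(\iota)$. By (6), the loss increases with $\xi u$. Hence

$$\max_{\|e\|\le\rho}\ell_w(\theta+e;\xi)=\ell_w(\theta+\xi\rho\mathbf 1_u;\xi)+O(\iota).$$

The only $w$-dependent term of $\ell_w(\theta+\xi\rho\mathbf 1_u;\xi)-\ell_w(\theta;\xi)$ is $-gwz$. Thus $R_+-R_-=-2gz+O(\iota)$. Combining this with $L_+-L_-=m/2+2\alpha gz$ proves (c). ∎

**Lemma 5 (Location of solutions).** *Let $\bar X$ be a convex combination of the vectors $X_w(\theta)$, and let $\bar w$ be the same combination of the numbers $w$.*

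*(a) If $\|\bar X\|\le1/4$ and $\|y-a^*\|>7$, then $\theta\in\Omega$, $|m|>1$, and*

$$f\,\bar w\operatorname{sign}m\le\|\bar X\|+\eta/32. \tag{10}$$

*(b) The set $\mathcal K=\Omega\cap\{|m|\le3,\ \|x-x_\circ\|\le r+13\}$ lies in the ball $\|\theta\|\le D$. If $\theta=\Pi_{\mathcal K}(\theta-\bar X)$, where $\Pi$ denotes projection, then $\bar X=0$.*

*Proof.* (a) Lemma 4(a) gives $\theta\in\Omega$. Lemma 4(b) then gives $\|\nabla_pH\|\le1/2+O(\iota)<1$. By Lemma 2(2), $|m|>1$ and $W'(z)\operatorname{sign}m\le0$. Multiplying $f\bar w=W'(z)-\bar X^z+O(\iota)$ by $\operatorname{sign}m$ proves (10).

(b) The inclusion follows from (4). The set $\mathcal K$ is a product of three intervals and a ball. By Lemmas 2(3) and 4, $\bar X$ has a strictly positive outward component on the boundary of each factor. A fixed point of the projected step is therefore interior, so $\bar X=0$. ∎

## A.4. Proofs of the Theorems

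**Proof of Theorem 1.** For $\|e\|\le\rho$, the function $\theta\mapsto\ell(\theta+e;\zeta)-\ell(\theta;\zeta)$ is $\rho l$-Lipschitz. Maxima and expectations preserve this bound, so $\|\nabla R_s\|\le\rho l$. Consequently,

$$\|\nabla F_s-\nabla J_s\|\le\epsilon_*. \tag{11}$$

Also $0\le R_s\le\rho G$. With $b=|1-\alpha|+|\alpha|$, each $J_s=(1-\alpha)L_s+\alpha F_s$ is $bG$-Lipschitz and $bl$-smooth.

(a) Put $\delta=\epsilon^2/l$ and use Nesterov's smoothing [12] over the simplex:

$$\Phi(\theta)=\max_\omega\Big\{\sum_s\omega_sJ_s(\theta)-\frac\delta2\|\omega\|^2\Big\}.$$

The maximizer is the projection of $J(\theta)/\delta$ onto the simplex, and it satisfies the second condition of (1). The gradient $\nabla\Phi=\sum_s\omega_s\nabla J_s$ is Lipschitz with constant $\bar l=bl+b^2SG^2/\delta$. Moreover,

$$\Phi(0)-\inf\Phi\le\Delta+|\alpha|\rho G+\delta/2 .$$

Gradient descent with step $1/\bar l$ reaches $\|\nabla\Phi\|\le\epsilon-\epsilon_*$ within $1+2\bar l(\Phi(0)-\inf\Phi)/(\epsilon-\epsilon_*)^2$ queries. By (11), this gives an $\epsilon$-rest point.

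(b) Query a net of the radius-$D$ ball with mesh $\epsilon/(4bl)$ and at most $(1+8bDl/\epsilon)^d$ points. Within one mesh length of a net point, replace each $\nabla F_s$ by its value at that point and each $J_s$ by its linearization. The two residuals in (1) change by at most $\epsilon/4$ and $\epsilon^2/(16l)$.

By (A4), some local model has a pair satisfying (1) with both tolerances halved. Finding it needs no further queries, and any such pair is an $\epsilon$-rest point. ∎

**Proof of Theorem 2.** Replacing $\ell(\theta)$ by $a\ell(\theta/b)$ multiplies $(\epsilon,G)$ by $a/b$, $l$ by $a/b^2$, $(\rho,D)$ by $b$, and $\Delta$ by $a$. The statement is invariant under this scaling, so assume $\epsilon=1/4$ and $l=l_0$.

Use Variant I with $Z=D/6$, $r=\iota D/6$ and $B=G/2$. The first condition of (4) is the hypothesis on $\epsilon$, and it bounds $\rho$ below by a positive constant. For large $C$, the other conditions hold and $r\ge6000$.

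*The instance is admissible.* Equation (6) and Lemma 3 give (A1) and (A3). The risks are bounded below by $-O(D)$ and are $O(D)$ at the origin. Adding one known constant to all losses gives (A2).

For (A4), put $\bar X=\frac{1+\bar w}2\nabla F_++\frac{1-\bar w}2\nabla F_-$. Apply Brouwer's theorem on $\mathcal K\times[-1,1]$ to

$$(\theta,\bar w)\mapsto\big(\Pi_{\mathcal K}(\theta-\bar X),\ \Pi_{[-1,1]}(\bar w+J_+-J_-)\big).$$

At a fixed point, the weights maximize the score, and $\bar X=0$ by Lemma 5(b).

*Every solution reveals $a^*$.* Suppose an $\epsilon$-rest point has $\|y-a^*\|>7$, and set $\bar w=\omega_+-\omega_-$. By Lemmas 5(a) and 4(c), the distribution indexed by $\operatorname{sign}m$ has the larger score, by a margin of at least $1/4$. The tolerance in (1) is $1/(16l_0)$, so the other distribution has weight at most $1/(4l_0)$. Therefore

$$\bar w\operatorname{sign}m\ge1-\frac1{2l_0}\ge1-\frac\eta{16}.$$

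Since $f\le3/8$,

$$f\,\bar w\operatorname{sign}m\ge\frac14+\frac\eta8-\frac{3\eta}{128}>\frac14+\frac\eta{32}.$$

This contradicts (10). Thus $a^*$ is the point of $\mathcal A$ nearest to $y$.

*Counting queries.* By Lemmas 1(a) and 3, at least $(r/3000)^{\lfloor k/2\rfloor}$ queries are needed. For fixed dimension, Lemma 1(b) gives $\Omega(r^{k-1})$. Finally, $k=d-4$, and $r$ is a constant multiple of $Dl/\epsilon$. ∎

**Proof of Theorem 3.** Take $\eta=1$ and normalize as above. For small $c$, the hypothesis makes $\rho$ larger than any prescribed constant. Use Variant II with $r=\rho$, $Z=\rho/\iota$ and $B=G/2$, and use $3Z+8\rho$ in place of $D$ in the construction. For large $C$, (4) holds and $3Z+8\rho\le D$.

Since $\Gamma_++\Gamma_-=0$, the risks are, up to the added constant,

$$L_\pm=H_0(p)+W(z)+\Lambda h(u)\pm\Big(\frac m4+\alpha gz\Big).$$

They are convex and independent of the hidden data. Lemmas 3–5 cover both variants, so the rest of the proof of Theorem 2 applies unchanged. Here $r$ is a constant multiple of $\rho l/\epsilon$. ∎

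**Proof of Theorem 4.** Use Variant II with $\alpha=0$, $\eta=1$ and $D=3\rho/\iota+8\rho$. Then $f=g=3/8$, and $D/\rho$ is an absolute constant. Define

$$
\begin{aligned}
\mathbb L(\theta,\omega)&=H_0(p)+W(z)+\Lambda h(u)+\frac{\omega m}4-\frac{\omega^2}2,\\
\mathcal L(\theta,\omega;\xi)&=\mathbb L(\theta,\omega)+\Gamma_\xi(u)H_1(p,z)+\xi\big(Bu-g\,\psi(\omega/\rho)\,Q(u,z)\big).
\end{aligned}
$$

The mean of $\mathcal L$ is $\mathbb L$. It is independent of the hidden data, convex in $\theta$, and 1-strongly concave in $\omega$. Its initial gap is at most $C_0$.

The bounds on $Q$ and $\psi$ show that $\psi(\omega/\rho)Q$ has joint smoothness $O(1+D^2/\rho^2)$ and gradient norm $O(D+D^2/\rho)$. Hence $\mathcal L$ is jointly $l_1$-smooth for an absolute constant $l_1$. When $\rho/B$ is small enough, both gradient variances are at most $4B^2$.

Rescale the loss and $(\theta,\omega)$ so that $l=l_1$ and $\epsilon=1/32$. This preserves $\bar\rho l$ and $\sigma/\epsilon$. Choose $B=\sigma/2$ and $\rho=\bar\rho B$. For small $c$, the hypotheses give (4) and items 1 and 2.

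For $|\omega|\le1$, we have $\mathcal L=\ell_\omega-\omega^2/2$. Thus $X(\theta,\omega)=X_\omega(\theta)$ under the unnormalized rule. Apply Brouwer's theorem to $\theta\mapsto\Pi_{\mathcal K}(\theta-X_{m/4}(\theta))$ and use Lemma 5(b). This gives item 3, with $\omega=m/4$.

For item 4, suppose $\|X\|\le1/32$ and $|m/4-\omega|\le1/32$. If $\omega>1$, then $m>3$. By Lemma 2(3), $\partial_m\mathcal L=1+\omega/4$ throughout $m\ge3$. The perturbation therefore increases $m$, and $X^m>1$, a contradiction. The case $\omega<-1$ is symmetric, so $|\omega|\le1$.

If $\|y-a^*\|>7$, Lemma 5(a) gives $|m|>1$, and hence $\omega\operatorname{sign}m\ge7/32$. Then (10) requires

$$\frac38\cdot\frac7{32}\le\frac1{16},$$

which is false. Every solution therefore reveals $a^*$.

Each evaluation of $\mathcal L$ and its gradient costs at most two look-ups. Lemma 1(a) gives item 4, because $r=\rho$ is a constant multiple of $\bar\rho l\sigma/\epsilon$. ∎
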